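\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ch}{\widehat{\mathbb{C}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bs}{\bar\sigma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Minimax Rates in Stochastic Frontier Models with an Unknown Inefficiency Distribution and Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study determines how accurately a stochastic frontier and its technical efficiency scores can be estimated when the noise is normal with unknown variance, the inefficiency is an unspecified mixture of truncated normal and exponential laws, and a fraction $\epsilon$ of the sample is arbitrary. The minimax rates are polynomial. For $\epsilon\ge n^{-1/2}$ the rate is $\epsilon^{\kappa_1+o(1)}$, where $\kappa_1$ solves Kepler's equation $\kappa-\sin(2\pi\kappa)/(2\pi)=\gamma$ and $\gamma$ is a variance ratio. Without outliers it is $n^{-\kappa_0/2+o(1)}$, where $\kappa_0\in(\kappa_1,1)$ is a harmonic measure in an explicit planar domain. Minimum density power divergence estimators attain both rates.
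\end{abstract}

\section{Introduction}
Technical efficiency (TE) compares the output of a firm with the largest output that its inputs allow. In the stochastic frontier (SF) model of Aigner et al. (1977) and Meeusen and van den Broeck (1977), observed output differs from this frontier by a normal error $V$ and a nonnegative inefficiency $U$. Only $V-U$ enters the data, and the two terms are usually separated by taking $U$ to be half normal, truncated normal or exponential. The resulting scores are exposed to two risks: the chosen distribution may be wrong, and some observations may not follow the model at all.

Song et al. (2015) addressed the second risk with the minimum density power divergence (MDPD) estimator of Basu et al. (1998). They showed that it has bounded influence and converges at the rate $n^{-1/2}$. However, when the distribution of $U$ is misspecified, its limit is a pseudo parameter, which need not be the true frontier. More recently, Zheng et al. (2024) developed a robust method with a flexible frontier, and Acerenza and Rosas (2026) bounded the sensitivity of TE to the distributional assumptions while holding the fitted frontier fixed.

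The first risk has been studied as a deconvolution problem. Hall and Simar (2002) let the noise variance shrink. For normal noise of fixed variance, endpoint estimators converge at logarithmic rates, and this cannot be avoided when only the order of the mass near the endpoint is restricted (Goldenshluger and Tsybakov, 2004; Brunel et al., 2021). Kneip et al. (2015) allowed an unknown noise variance and also obtained logarithmic rates. Florens et al. (2020) allowed any symmetric noise and modeled $U$ by a flexible parametric family. In the related change-point problem, Goldenshluger et al. (2006) obtained fast rates for analytic classes; see also Goldenshluger et al. (2008). In the former paper, the Fourier transform of the kernel decays polynomially, which excludes normal noise. The derivative of the signal must also continue analytically through the jump, which excludes half normal and exponential inefficiency.

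This study asks how well the true frontier and the true TE can be estimated when both risks are present. We enlarge the pseudo distributions of Song et al. (2015) to a convex, infinite-dimensional class that contains all their mixtures. The class is indexed by a lower bound $s$ on the scale of the truncated normal components. It is smaller than the classes that lead to logarithmic rates, but its union over $s$ and the other bounds is weakly dense in the set of all inefficiency distributions. Let $\sigma^2$ be the noise variance, $\gamma=s^2/(s^2+\sigma^2)$, and $\epsilon$ the fraction of outliers. We prove that the minimax rate, for both the frontier and TE, is
\[
n^{-\kappa_0(\gamma)/2+o(1)}\quad\text{if }\epsilon=0,\qquad\qquad
\epsilon^{\kappa_1(\gamma)+o(1)}\quad\text{if }n^{-1/2}\le\epsilon\to0,
\]
and we identify both exponents. The MDPD estimator over the enlarged class attains the first rate with $\alpha=0$ and the second with $\alpha=1$. We know of no earlier polynomial minimax rate for a frontier under fixed normal noise over a nonparametric class containing the standard inefficiency distributions. Moreover, $\kappa_1<\kappa_0$. As a result, $o(\sqrt n)$ outliers can slow every estimator by a power of $n$, which does not happen in a regular parametric model.

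The proofs reduce the problem to the continuation of a function that is analytic in each half-plane and has a small jump across the real line. Power laws from potential theory are familiar in analytic continuation; see Batenkov et al. (2019) and Grabovsky and Hovsepyan (2021). Our extremal problem has two obstacles and a free boundary. We solve it by a hodograph transformation and a radial integral in the spirit of Baiocchi (1972).

Section 2 introduces the model and the estimator, and states the upper bounds, the lower bounds and a rule for choosing $s$. Section 3 concludes. All proofs are in the Appendix.

\section{Robust estimation with an unknown inefficiency distribution}
This section describes the model and then presents the results.

\subsection{The model}
Consider the SF model
\begin{equation}\label{model}
Y=\beta_0+\beta_1^TX+V-U,\qquad V\sim N(0,\sigma^2),\quad U\ge0,
\end{equation}
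where $X$, $V$ and $U$ are independent. Let $\phi_s$ be the $N(0,s^2)$ density and $\Phi$ the standard normal distribution function. We fix $M\ge2$ and $s>0$ and impose the following conditions.
\begin{enumerate}
\item[\bf A1.] $X$ takes values in a known compact set $\X$ of a Euclidean space. Its distribution is fixed but unknown, and has a nonsingular covariance matrix.
\item[\bf A2.] $|\beta_0|+\|\beta_1\|\le M$ and $1/M\le\sigma\le M$.
\item[\bf A3.] The density of $U$ is the restriction to $(0,\infty)$ of a function $f(u)=\int\phi_s(u-\mu)\,G(d\mu)$, where $G$ is a positive, possibly infinite, measure on $\R$, and
\[
f(0)\ge1/M,\qquad f(u)\le Me^{-u/M}\ \ (u\ge0),\qquad f(u)\le Me^{M|u|}\ \ (u\le0).
\]
\end{enumerate}
Denote by $\F_s$ the class in {\bf A3} and by $\Theta_s$ the set of parameters $\theta=(\beta_0,\beta_1,\sigma,f)$ satisfying {\bf A2} and {\bf A3}.\\

\noindent{\bf Remark 1.} The class $\F_s$ is closed under mixing, and $\F_{s'}\subset\F_s$ for $s'>s$. For large $M$ it contains $N^+(\mu,\sigma_u^2)$ for all $(\mu,\sigma_u)$ in any given compact subset of $\R\times[s,\infty)$. Since convolution with $\phi_s$ multiplies an exponential function by a constant, the exponential densities with rates in $[1/M,M]$ belong to every $\F_s$. Thus {\bf A3} covers latent classes of inefficiency. It also covers the specification of Battese and Coelli (1995) with bounded, unobserved determinants that are independent of $X$ and $V$.\\

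Let $F_\theta$ be the law of $(X,Y)$. The observations $\{(X_i,Y_i)\}_{i=1}^n$ are i.i.d. from
\begin{equation}\label{huber}
(1-\epsilon)F_\theta+\epsilon Q,
\end{equation}
where $Q$ is an arbitrary distribution on $\X\times\R$. Let $p_\theta$ be the density of $-\beta_0+U-V$, so that the conditional density of $Y$ under $F_\theta$ is $f_\theta(y|x)=p_\theta(\beta_1^Tx-y)$. Completing the square shows that the TE score of Battese and Coelli (1988) is
\begin{equation}\label{TE}
TE_\theta(x,y):=\E_\theta[e^{-U}\mid X=x,Y=y]
=e^{y-\beta_0-\beta_1^Tx+\sigma^2/2}\,\frac{f_\theta(y+\sigma^2|x)}{f_\theta(y|x)}.
\end{equation}
We measure the estimation error by
\[
\ell(\theta',\theta)=|\beta_0'-\beta_0|+\|\beta_1'-\beta_1\|+|\sigma'^2-\sigma^2|
+\sup_{x\in\X,\,|y|\le M}|TE_{\theta'}(x,y)-TE_\theta(x,y)|.
\]

\subsection{The MDPD estimator}
We use two members of the density power divergence family:
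\[
H_0(x,y;\theta)=-\log f_\theta(y|x),\qquad H_1(x,y;\theta)=\int p_\theta^2(w)\,dw-2f_\theta(y|x).
\]
For $\alpha\in\{0,1\}$, the MDPD estimator $\hat\theta_{\alpha,n}$ is any estimator that minimizes $n^{-1}\sum_iH_\alpha(X_i,Y_i;\theta)$ over $\Theta_s$ to within $1/n$. The minimization includes $f$. It involves no bandwidth and does not use $\epsilon$.

\subsection{The two exponents}
Fix $\bs\in[1/M,M]$ and put
\[
\Theta_s(\bs)=\{\theta\in\Theta_s:\sigma\le\bs\},\qquad \gamma=\frac{s^2}{s^2+\bs^2},\qquad a=1-\gamma.
\]
Define two domains in the complex plane, both star-shaped about the origin:
\begin{align*}
\D_1&=\{\zeta:\Re\zeta\ge0,\ \Re(\zeta^3)>-a\}\cup\{\zeta:\Re\zeta\le0,\ \Re(\zeta^3)<\gamma\},\\
\D_0&=\D_1\setminus\{\zeta:|\arg\zeta|\le\pi/3,\ |\zeta|^3\ge a\}.
\end{align*}
Let $\omega_\alpha$ be the bounded harmonic function on $\D_\alpha$ with boundary values $1$ in the right half-plane and $0$ in the left half-plane, and set
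\[
\kappa_\alpha=\kappa_\alpha(\gamma):=\omega_\alpha(0).
\]
In other words, $\kappa_\alpha$ is the probability that a planar Brownian motion started at the origin leaves $\D_\alpha$ in the right half-plane.

\begin{prop}\label{P1}
For every $\gamma\in(0,1)$, we have $0<\kappa_1<\kappa_0<1$, and $\kappa_1$ is the unique solution of
\begin{equation}\label{kepler}
\kappa-\frac{\sin2\pi\kappa}{2\pi}=\gamma.
\end{equation}
\end{prop}
\noindent Equation (\ref{kepler}) is Kepler's equation with eccentricity one. Table \ref{tab1} lists some solutions.

\begin{table}[ht]
\centering
\caption{\small The exponent $\kappa_1$ as a function of the signal-to-noise ratio}\label{tab1}
\begin{tabular}{lcccccc}
\toprule
$s/\bs$ &0.32&0.49&1&2.03&3.16&12.4\\
$\gamma$ &0.091&0.196&0.5&0.804&0.909&0.994\\
$\kappa_1$ &1/4&1/3&1/2&2/3&3/4&9/10\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Asymptotic properties of the MDPD estimator}
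Our first main result gives the rates of convergence.

\begin{thm}\label{T1}
Suppose that {\bf A1} holds, and let $\eta>0$.
\begin{enumerate}
\item[(a)] If $\epsilon=0$, then
$\displaystyle\sup_{\theta\in\Theta_s(\bs)}P\big(\ell(\hat\theta_{0,n},\theta)>n^{-\kappa_0/2+\eta}\big)\to0$.
\item[(b)] If $\epsilon=\epsilon_n\to0$, then
$\displaystyle\sup_{\theta\in\Theta_s(\bs),\,Q}P\big(\ell(\hat\theta_{1,n},\theta)>(n^{-1/2}+\epsilon)^{\kappa_1-\eta}\big)\to0$.
\end{enumerate}
\end{thm}
\noindent The estimators do not use $\bs$, so the theorem applies with $\bs$ equal to the true noise level.

The main step is a deterministic inequality. Define
\[
\rho_\alpha(\theta',\theta)=\|\beta_1'-\beta_1\|+\big\|p_{\theta'}^{(1+\alpha)/2}-p_\theta^{(1+\alpha)/2}\big\|_2 .
\]
The last term is the Hellinger distance for $\alpha=0$ and the $L_2$-distance for $\alpha=1$.

\begin{prop}\label{P2}
Let $\alpha\in\{0,1\}$ and $\eta>0$. For all sufficiently small $\delta$, all $\theta\in\Theta_s(\bs)$ and all $\theta'\in\Theta_{s-\delta}$,
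\[
\rho_\alpha(\theta',\theta)\le\delta\quad\Longrightarrow\quad\ell(\theta',\theta)\le\delta^{\kappa_\alpha-\eta}.
\]
\end{prop}

\subsection{Lower bounds and the influence of outliers}
Our second main result shows that neither exponent can be improved.

\begin{thm}\label{T2}
Let $T(\theta)$ be either $\beta_0$ or $TE_\theta(x,y)$ at a fixed point $(x,y)$, and let $\eta>0$. The infima below are over all estimators.
\begin{enumerate}
\item[(a)] If $\epsilon=0$, then
$\displaystyle\liminf_{n\to\infty}\ \inf_{\hat T}\sup_{\theta\in\Theta_s(\bs)}P\big(|\hat T-T(\theta)|>n^{-\kappa_0/2-\eta}\big)\ge\tfrac12$.
\item[(b)] For all sufficiently small $\epsilon>0$ and all $n$,
$\displaystyle\ \inf_{\hat T}\sup_{\theta\in\Theta_s(\bs),\,Q}P\big(|\hat T-T(\theta)|>\epsilon^{\kappa_1+\eta}\big)\ge\tfrac12$.
\end{enumerate}
Both statements remain true when $\beta_1=0$ and $\sigma=\bs$ are known.
\end{thm}

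\noindent{\bf Remark 2.} Theorems \ref{T1} and \ref{T2} give the minimax rates announced in the Introduction. They also show that knowing the noise variance does not improve the exponents.\\

\noindent{\bf Remark 3.} Let $\epsilon=n^{-c}$ with $1/2<c<\kappa_0/(2\kappa_1)$. The sample then contains $o(\sqrt n)$ outliers, yet the lower bound $\epsilon^{\kappa_1}$ exceeds the clean rate $n^{-\kappa_0/2}$ by a power of $n$. The proof locates the reason in the high-performing firms. The density of $Y$ is very small above the frontier, so a clean sample detects very small changes there, while a few outliers can conceal them. For Gaussian mixtures with a compactly supported mixing law, in contrast, the Hellinger and total variation distances agree up to a power $1-o(1)$ (Jung and Gao, 2026).

\subsection{The choice of $s$}
Suppose that only a lower bound $s_0>0$ for $s$ is available, and that $\epsilon$ is known. An upper bound may serve as $\epsilon$, because the models (\ref{huber}) are nested. Put
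\[
\delta_n=(n^{-1/2}+\epsilon)\,\big|\log(n^{-1/2}+\epsilon)\big|^3 .
\]
Compute $\hat\theta_{\alpha,n}$ over $\Theta_{s_0}$. Let $\hat s$ be the largest $s'\in\{s_0+k/n:k=0,\dots,n^2\}$ for which $\Theta_{s'}$ contains a point within $\rho_\alpha$-distance $\delta_n$ of $\hat\theta_{\alpha,n}$. Let $\tilde\theta_{\alpha,n}$ be such a point of $\Theta_{\hat s}$.

\begin{thm}\label{T3}
For every $s\ge s_0$, Theorem \ref{T1} holds with $\tilde\theta_{\alpha,n}$ in place of $\hat\theta_{\alpha,n}$.
\end{thm}

\noindent{\bf Remark 4.} By (\ref{kepler}), $\kappa_1\to1$ as $s\to\infty$. Hence, if $U$ is any mixture of exponential laws with rates in $[1/M,M]$, the error of $\tilde\theta_{1,n}$ is $O_P((n^{-1/2}+\epsilon)^{1-\eta})$ for every $\eta>0$. This is nearly the parametric rate, although the estimator is not told that $U$ has this form.

\section{Conclusion}
This study has shown that the frontier and the TE scores can be estimated at polynomial rates without a parametric inefficiency distribution and in the presence of outliers. The exponents are exact and depend only on $\gamma$. They are attained by the two ends of the usual range of density power divergences.

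Some questions remain open. For $0<\epsilon\ll n^{-1/2}$, our results only place the minimax rate between $\max(n^{-\kappa_0/2},\epsilon^{\kappa_1})$ and $n^{-\kappa_1/2}$. We have not determined the subpolynomial factors, and we have not studied the computation or the finite-sample behavior of the estimators.

\section{Appendix}
This appendix proves the results of Section 2. We write $A\lesssim B$ if $A\le CB$, where constants may depend on $M$, $s$, $\X$ and the law of $X$. Terms $o(L)$ refer to $L\to\infty$ and are uniform in the other variables.

Let $\Ch$ be the Riemann sphere and $\Sigma^\circ=\Ch\setminus[-1,1]$. Attaching the upper and lower banks of the cut to $\Sigma^\circ$ gives a space $\Sigma$ homeomorphic to a closed disc. Let $S_0$ be the closed upper half-plane and $S_1$ the real line. On these sets, boundary values are always taken from above. Put
\[
\psi(z)=a|z|^2-1.
\]
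For real $x$, note that $\psi(x)\ge-\gamma x^2$ if and only if $|x|\ge1$. We begin with three lemmas from complex analysis.

\begin{lm}\label{L1}
For $\alpha\in\{0,1\}$, there are a continuous function $v:\Sigma\to[-1,0]$, with $v(-\bar z)=v(z)$ and $v(\infty)=-\kappa_\alpha$, and a symmetric compact interval $I\supset[-1,1]$ such that:
\begin{enumerate}
\item[(i)] $v=\psi$ on the upper bank and $v(x)=-\gamma x^2$ on the lower bank;
\item[(ii)] $v\le\psi$ on $S_\alpha$, and $v(x)\ge-\gamma x^2$ for real $x$ with $|x|\ge1$;
\item[(iii)] $v$ is superharmonic on $\Sigma^\circ\setminus\{z\in S_\alpha:v(z)=\psi(z)\}$;
\item[(iv)] $v$ is subharmonic on $\Ch\setminus I$, and $v(x)\le-\gamma x^2$ on both sides of $I$.
\end{enumerate}
\end{lm}
\begin{proof}
\emph{Step 1: a conformal map.} Put $q=-\zeta^3$. The upper half $\Pi$ of $\D_\alpha$ is a curvilinear triangle. In counterclockwise order, its sides are a real side, a side $A$ in the right half-plane, and a side $B$ in the left half-plane. Along $B$, $q$ descends the line $\Re q=-\gamma$. If $\alpha=1$, then $q$ ascends the line $\Re q=a$ along $A$. If $\alpha=0$, then $A$ begins with the arc $\zeta=a^{1/3}e^{i\vartheta}$, $0\le\vartheta\le\pi/3$, and continues tangentially, with $q$ ascending that line from $q=a$.

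Let $\Omega$ map $\Pi$ conformally onto $\{0<\Re\Omega<1,\ \Im\Omega>0\}$, taking the real side to $(0,1)$, $A$ to the side $\Re\Omega=1$, and $B$ to the side $\Re\Omega=0$. Extend $\Omega$ to $\D_\alpha$ by reflection. Then $\Re\Omega=\omega_\alpha$, $\Omega(0)=\kappa_\alpha$ and $\Omega'(0)>0$. Define
\[
Z(\zeta)=\frac{i}{\zeta}\sqrt{\Omega'(\zeta)/3},\qquad\text{so that}\quad Z^2=\frac{d\Omega}{dq},\quad qZ^2=\frac{\zeta\,\Omega'(\zeta)}{3},
\]
where the root is positive at $0$. The function $Z$ has one simple pole, at $0$, and $Z(\bar\zeta)=-\overline{Z(\zeta)}$.

We need the boundary behavior of $Z$; see Pommerenke (1992, Chapters 2 and 3) for the classical theorems used here. On the open sides, $\Omega'$ is continuous and nonzero. This follows by reflection, and at the point of tangency from the Kellogg--Warschawski theorem.

At each end of the real side, two circular or straight arcs meet at a right angle, in the coordinate $\zeta$ if the vertex is finite and in the coordinate $1/q$ if it is infinite. By two reflections, $\Omega$ is analytic there with nonzero derivative. At such an infinite vertex we therefore have $Z^2\sim c/q^2$ with $c\ne0$, so that $Z\to0$ and $qZ^2\to0$.

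Near the vertex between $A$ and $B$, $\Pi$ is a vertical half-strip of width $a+\gamma=1$ in the coordinate $q$. Reflection in the coordinates $e^{i\pi(q+\gamma)}$ and $e^{i\pi\Omega}$ gives
\[
\Omega=q+\text{const}+O(e^{-\pi\Im q}),\qquad Z^2=1+O(e^{-\pi\Im q}).
\]
Consequently, $Z$ and $qZ^2-\Omega$ extend continuously to the boundary of $\D_\alpha$, with the different accesses to infinity counted separately.

\emph{Step 2: $Z$ is univalent.} On the parts of $A$ and $B$ that are straight in $q$, both $q$ and $\Omega$ move vertically in the same direction, so $Z^2>0$. On the circular arc, $\zeta\Omega'>0$. Hence $qZ^2=a|Z|^2$ and $\arg Z=\pi/2-3\vartheta/2$ there. If $\alpha=1$, then $\arg Z$ passes from $\pi/2$ to $0$ at the vertex between the real side and $A$, because $Z^2\sim c/q^2$. In both cases, continuity gives $Z>0$ on the straight parts, $Z=1$ at the vertex between $A$ and $B$, and $Z=0$ at the other end of $B$.

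For $\alpha=0$, the image of the full arc $|\vartheta|\le\pi/3$ is thus a polar curve $|z|=R(\arg z)>0$, $0\le\arg z\le\pi$, traversed clockwise. Let $D$ be the closed region between this curve and the real axis. For $\alpha=1$, let $D=\emptyset$. The rest of the boundary is mapped onto an interval $[-b,b]$ with $b\ge1$. Put $K=D\cup[-b,b]$.

The image of the boundary has winding number $0$ about the points outside $K$ and $-1$ about the interior points of $D$. By the argument principle, $Z$ takes the former values once and the latter never. Since $Z$ is an open map and $\partial K$ is nowhere dense, $Z$ is injective. It then omits its boundary values, so it maps $\D_\alpha$ conformally onto $\Ch\setminus K$.

From now on, $A$ and $B$ include their mirror images. By Carath\'eodory's theorem, $Z$ traverses the boundary of $\Ch\setminus K$ exactly once, with the two sides of a slit counted separately. It switches between $A$ and $B$ at points lying over $\pm1$. Therefore:
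\begin{itemize}
\item the lower side of $(-1,1)$ comes from $B$;
\item the upper side of $(-1,1)$ comes from $A$ or lies in $D$;
\item on $1<|x|\le b$, either both sides come from $B$ or neither does.
\end{itemize}
Let $K_A=D\cup Z(A)$ and $I=Z(B)$, with endpoints included. Both sets are compact, star-shaped about $0$, and contain $[-1,1]$.

\emph{Step 3: the function $v$.} On $\Ch\setminus K$, regard
\[
\omega=\Re\Omega,\qquad v=\Re(qZ^2-\Omega)
\]
as harmonic functions of $z=Z(\zeta)$. Then $v(\infty)=-\kappa_\alpha$. The boundary values are $(\omega,v)=(1,\psi)$ on $A$ and $(\omega,v)=(0,-\gamma z^2)$ on $B$. Set $(\omega,v)=(1,\psi)$ in $D$. By Step 2, $v$ is continuous on $\Sigma$, $\omega$ is continuous on $\Sigma^\circ$, and (i) holds.

Since $d\Omega=z^2dq$, we have $d(qz^2-\Omega)=2qz\,dz$. With $r=|z|$, this gives $r\partial_rv=2v+2\omega$ off $K$. The same identity holds in $D$. Equivalently,
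\begin{equation}\label{radial}
\partial_r\frac{v}{r^2}=\frac{2\omega}{r^3}\ge0,\qquad \partial_r\frac{v+1}{r^2}=\frac{2(\omega-1)}{r^3}\le0 .
\end{equation}
Integrating to infinity, we obtain
\begin{equation}\label{baiocchi}
v(z)=-2\int_1^\infty\omega(\lambda z)\,\lambda^{-3}\,d\lambda ,
\end{equation}
first for nonreal $z$ and then on $\Sigma^\circ$ by continuity. Thus $-1\le v\le0$, and (\ref{radial}) holds along every ray in $\Sigma^\circ$. Property (ii) follows from (\ref{radial}): on the real axis we start from $v(\pm1)=-\gamma=a-1$, and for $\alpha=0$ every ray in the upper half-plane starts in $D$.

Off $K_A$, the function $\omega$ is continuous, nonnegative, and harmonic where it is positive. Hence it is subharmonic there. In the same way, $1-\omega$ is subharmonic off $I$. The complements of $K_A$ and $I$ are mapped into themselves by $z\mapsto\lambda z$ for $\lambda\ge1$. By (\ref{baiocchi}), $v$ is superharmonic off $K_A$ and subharmonic off $I$. Since $K_A\subset S_\alpha$ and $v=\psi$ on $K_A\cap\Sigma^\circ$, we obtain (iii). Finally, $v=-\gamma x^2$ on $I\cap\Sigma^\circ$, which together with (i) gives (iv).
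\end{proof}

\noindent{\bf Proof of Proposition \ref{P1}}\\
The maximum principle gives $0<\kappa_\alpha<1$. On $\partial\D_0$, the difference $\omega_0-\omega_1$ is nonnegative, and it is positive on the open circular arc. Hence $\kappa_0>\kappa_1$.

Now let $\alpha=1$, so that $K=[-b,b]$. Write the boundary points of $\Ch\setminus K$ as $b\sin\vartheta$, $|\vartheta|\le\pi$, with $|\vartheta|<\pi/2$ on the upper side. Harmonic measure at infinity is $d\vartheta/2\pi$. Since $\omega(\infty)=\kappa_1$, the arc $A$ is $|\vartheta|<\pi\kappa_1$. The boundary values of $v$ are $b^2\sin^2\vartheta\,(1_A-\gamma)-1_A$, so the mean value property gives
\[
-\kappa_1=v(\infty)=\frac{b^2}{2}\Big(\kappa_1-\frac{\sin2\pi\kappa_1}{2\pi}-\gamma\Big)-\kappa_1 .
\]
This is (\ref{kepler}), whose left side is strictly increasing. \hfill$\Box$

\begin{lm}\label{L2}
Let $L=L_n\to\infty$, $J_n\in C^1(\R)$ and $\Psi_n(z)=\frac1{2\pi i}\int\frac{J_n(x)}{x-z}\,dx$. Suppose that
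\begin{align*}
|J_n(x)|+|J_n'(x)|&\le\exp\{-L\gamma x^2+o(L)(1+x^2)\},&&x\in\R,\\
|\Psi_n(z)|&\le\exp\{L\psi(z)+o(L)(1+|z|^2)\},&&z\in S_\alpha .
\end{align*}
Then $|\int x^kJ_n(x)\,dx|\le e^{-\kappa_\alpha L+o(L)}$ for $k=0,1$.
\end{lm}
\begin{proof}
The Cauchy transform of a function $J$ is bounded by $C(\|J\|_1+\|J\|_\infty+\|J'\|_\infty)$, so $|\Psi_n|\le e^{o(L)}$ everywhere. Also, $\Psi_n$ is continuous up to $\R$ from either side, with jump $J_n$. Following the relaxed limit method of Barles and Perthame (1987), define for finite $z\in\Sigma$
\[
u(z)=\limsup_{n\to\infty,\ z'\to z}\ \max\{L^{-1}\log|\Psi_n(z')|,-1\},
\]
where $z'$ is nonreal and tends to $z$ in $\Sigma$. Then $u$ is upper semicontinuous with values in $[-1,0]$. Such an upper limit of uniformly bounded subharmonic functions is subharmonic, being the decreasing limit of the regularized suprema over $n\ge N$ (Ransford, 1995). Thus $u$ is subharmonic off $\R$.

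Let $x_0$ be real with $|x_0|>1$, and let $c>-\gamma x_0^2$. Split $J_n$ with a smooth cutoff that equals one near $x_0$ and has sufficiently small support. In a fixed disc about $x_0$, this writes $\Psi_n$ as a holomorphic function plus $O(e^{cL})$. Therefore,
\begin{equation}\label{sub}
\max(u,c)\ \text{is subharmonic near }x_0 .
\end{equation}
Taking $c=-1$ shows that $u$ is subharmonic for $|z|>\gamma^{-1/2}$. Being bounded, it extends subharmonically to $\infty$.

In each half-plane, $\log|\Psi_n|$ is at most the Poisson integral of its boundary values. Hence the upper limit at a real point $x$ is at most $\psi(x)$ from above. Since the two boundary values differ by $J_n$, it is at most $\max\{\psi(x),-\gamma x^2\}$ from below. It follows that $u\le\psi$ on $S_\alpha$ and $u\le-\gamma x^2$ on the lower bank.

We claim that $u\le v$. Suppose that $m=\max_\Sigma(u-v)>0$, and let $z_0$ be a maximizer. By the preceding paragraph, $z_0$ lies neither on the banks nor in $\{z\in S_\alpha:v=\psi\}$. So $v$ is superharmonic near $z_0$. If $z_0$ is nonreal or infinite, the maximum principle gives $u-v=m$ near $z_0$. If $z_0$ is real, Lemma \ref{L1}(ii) allows us to apply (\ref{sub}) with $c=v(z_0)+m/2$. The maximum principle for $\max(u,c)-v$ then gives the same conclusion. Thus the set of maximizers is open and closed in $\Sigma$ and misses the banks, which is impossible.

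Given $\eta>0$, choose $R>\gamma^{-1/2}$ such that $v\le-\kappa_\alpha+\eta$ on $|z|=R$. By compactness, $|\Psi_n|\le e^{(-\kappa_\alpha+2\eta)L}$ on this circle for large $n$. Cauchy's theorem in the two half-discs gives
\[
\int_{-R}^Rx^kJ_n(x)\,dx=-\oint_{|z|=R}z^k\Psi_n(z)\,dz .
\]
The integral over $|x|>R$ is $O(e^{-L})$, and the lemma follows.
\end{proof}

\begin{lm}\label{L3}
Let $v$ and $I$ be as in Lemma \ref{L1}. For every large $L$, there is a function $\Psi$, holomorphic on $\Ch\setminus I$ and continuous up to both sides of $I$, such that
\[
\Psi(\infty)=1,\qquad\Psi(-\bar z)=\overline{\Psi(z)},\qquad|\Psi|\le\exp\{L(v+\kappa_\alpha)+o(L)\}.
\]
\end{lm}
\begin{proof}
We use the following case of the extension theorem of Ohsawa and Takegoshi (1987). There is an absolute constant $C$ such that, for every bounded subharmonic function $\varphi$ on the unit disc, some holomorphic $F$ satisfies $F(0)=1$ and $\int|F|^2e^{-\varphi}\le Ce^{-\varphi(0)}$, where the integral is with respect to area.

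Map $\Ch\setminus I$ conformally onto the disc, with $\infty\mapsto0$. Then $v$ is subharmonic on the disc and uniformly continuous on its closure. Take $\varphi=2Lv$. The submean inequality for $|F|^2$ on discs of radius $1/L$ gives
\[
|F((1-1/L)w)|\le CL\exp\{L(v(w)+\kappa_\alpha)+o(L)\},\qquad|w|\le1 .
\]
Transfer $F((1-1/L)w)$ back to a function $\Psi_0(z)$, and put $\Psi(z)=\{\Psi_0(z)+\overline{\Psi_0(-\bar z)}\}/2$.
\end{proof}

We next record some elementary facts that hold uniformly in $\theta$. The density $p_\theta$ is Lipschitz, is bounded away from zero on bounded sets, and satisfies $p_\theta(w)\lesssim e^{-|w|/M}$. Its characteristic function satisfies $|\chi_\theta(t)|\le e^{-t^2/(2M^2)}$. By Fourier inversion and the Cauchy--Schwarz inequality,
\begin{equation}\label{sup}
\|p_{\theta'}-p_\theta\|_\infty\lesssim\|p_{\theta'}-p_\theta\|_2\log^{1/4}(1/\delta)+\delta,\qquad0<\delta<1/2 .
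\end{equation}
In the next two proofs, we rescale frequencies by
\begin{equation}\label{scale}
t=t_0z,\qquad t_0^2=\frac{2L}{s^2+\bs^2},\qquad\text{so that}\quad\frac{\bs^2|t|^2}{2}-L=L\psi(z),\quad\frac{s^2t^2}{2}=L\gamma z^2 .
\end{equation}

\noindent{\bf Proof of Proposition \ref{P2}}\\
Consider any sequence of pairs $\theta_1\in\Theta_s(\bs)$ and $\theta_2\in\Theta_{s-\delta}$ with $\rho_\alpha(\theta_1,\theta_2)\le\delta=e^{-L}\to0$. It suffices to show that $\ell(\theta_1,\theta_2)\le e^{-\kappa_\alpha L+o(L)}$. For $j=1,2$, let $-\tau_j$, $\sigma_j$ and $f_j$ be the intercept, the noise level and the inefficiency density of $\theta_j$, and write $p_j=p_{\theta_j}$. For $\Im t\ge0$, the characteristic function of $p_j$ is
\[
\chi_j(t)=e^{i\tau_jt-\sigma_j^2t^2/2}\Lambda_j(t),\qquad\Lambda_j(t)=\int_0^\infty f_j(u)e^{itu}\,du .
\]
Put $\Delta_\tau=\tau_1-\tau_2$, $\Delta_\sigma=\sigma_1^2-\sigma_2^2$ and
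\[
W(t)=\Lambda_1'\Lambda_2-\Lambda_1\Lambda_2'+(i\Delta_\tau-\Delta_\sigma t)\Lambda_1\Lambda_2 .
\]

\emph{Step 1: $W$ is small on $S_\alpha$.} Let $r=\chi_1-\chi_2$. The identity $\chi_1'\chi_2-\chi_1\chi_2'=r'\chi_2-r\chi_2'$ gives
\begin{equation}\label{wr}
W=e^{-i\tau_1t+\sigma_1^2t^2/2}\big\{r'\Lambda_2-r\Lambda_2'-r\,(i\tau_2-\sigma_2^2t)\Lambda_2\big\},
\end{equation}
where $\Lambda_2$ and $\Lambda_2'$ are bounded. For $\alpha=1$ and real $t$, we use the Cauchy--Schwarz inequality on $|w|\le2ML$ and the tail bound elsewhere to get
\[
|r(t)|+|r'(t)|\le\int(1+|w|)|p_1-p_2|\,dw\le e^{-L+o(L)} .
\]
For $\alpha=0$ and $y=\Im t\ge0$, the Cauchy--Schwarz inequality and $U\ge0$ give
\[
|r(t)|+|r'(t)|\le e^{-L}\Big\{2\int(1+|w|)^2e^{-2yw}(p_1+p_2)\,dw\Big\}^{1/2}\lesssim e^{-L+Cy+\max(\sigma_1^2,\sigma_2^2)y^2}.
\]
We treat $\alpha=1$ first. Since $\rho_1\lesssim\rho_0$, its conclusion allows us to assume $\sigma_2^2=\sigma_1^2+o(1)$ when $\alpha=0$. In both cases, (\ref{wr}) and $\sigma_1\le\bs$ yield
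\begin{equation}\label{Wsmall}
|W(t_0z)|\le\exp\{L\psi(z)+o(L)(1+|z|^2)\},\qquad z\in S_\alpha .
\end{equation}

\emph{Step 2: $W$ has a small jump across $\R$.} Write $f_j=\phi_{s-\delta}*G_j$. Positivity gives $G_j([\mu,\mu+1])\lesssim f_j(\mu)$. Delete the part of $G_j$ on $(-\infty,-L^{2/3})$. By {\bf A3}, this changes $f_j(u)$ for $u\ge0$ by $O(\exp\{-cL^{4/3}-u^2/(2s^2)\})$, with $c>0$. Hence (\ref{Wsmall}) remains true when $W$ is formed from the truncated functions, with the same $\Delta_\tau$ and $\Delta_\sigma$. In Steps 2 and 3 we use the truncated functions and keep the notation. Now $\int(1+\mu^2)\,G_j(d\mu)\le e^{o(L)}$, $f_j(0)\gtrsim1$ and $|f_j'(0)|\lesssim1$.

For $\Im t<0$, define $\Lambda_j(t)=-\int_{-\infty}^0f_j(u)e^{itu}du$, and define $W$ by the same formula as before. The function $\Lambda_j$ and its first two derivatives are bounded by $e^{o(L)}$ in both closed half-planes. Its jump across $\R$ is
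\[
\int_\R f_j(u)e^{itu}\,du=e^{-(s-\delta)^2t^2/2}\int e^{it\mu}\,G_j(d\mu).
\]
Therefore, the jump $J$ of $z\mapsto W(t_0z)$ satisfies the first hypothesis of Lemma \ref{L2}.

\emph{Step 3: the expansion at infinity.} For a fixed member of the sequence, integration by parts gives, in both half-planes,
\[
\Lambda_j(t)=\frac{if_j(0)}{t}-\frac{f_j'(0)}{t^2}+O(|t|^{-3}),\qquad\Lambda_j'(t)=O(|t|^{-2}).
\]
Consequently,
\begin{equation}\label{expand}
W(t)=\frac{\Delta_\sigma(f_1f_2)(0)}{t}+i\,\frac{\Delta_\sigma(f_1f_2)'(0)-\Delta_\tau(f_1f_2)(0)}{t^2}+O(|t|^{-3}).
\end{equation}
By Liouville's theorem, $W(t_0z)$ is the Cauchy transform of $J$. The coefficients of $z^{-1}$ and $z^{-2}$ in its expansion are therefore $-(2\pi i)^{-1}\int J$ and $-(2\pi i)^{-1}\int xJ$. Lemma \ref{L2} bounds both by $e^{-\kappa_\alpha L+o(L)}$. Comparing with (\ref{expand}), we obtain
\[
|\Delta_\sigma|+|\Delta_\tau|\le e^{-\kappa_\alpha L+o(L)} .
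\]
The slopes differ by at most $e^{-L}$, and $\|p_1-p_2\|_\infty\le e^{-L+o(L)}$ by (\ref{sup}). The bound for TE now follows from (\ref{TE}). \hfill$\Box$\\

\noindent{\bf Proof of Theorem \ref{T2}}\\
Take $\alpha=0$ for (a) and $\alpha=1$ for (b). Write $\kappa=\kappa_\alpha$ and $\sigma=\bs$, and fix $0<\eta'<\min(\eta,1-\kappa)$.

\emph{Step 1: a signed measure that the noise nearly erases.} Let $\Psi$ be given by Lemma \ref{L3}, and let $J$ be the jump of $t\mapsto\Psi(t/t_0)$ across $\R$. It is supported on $t_0I$, and $J(-x)=\overline{J(x)}$. Define the real functions
\[
g(\mu)=\frac1{2\pi}\int J(x)e^{s^2x^2/2-ix\mu}\,dx,\qquad h(u)=(g*\phi_s)(u)=\frac1{2\pi}\int J(x)e^{-ixu}\,dx .
\]
By Lemma \ref{L1}(iv) and (\ref{scale}), $\|h\|_\infty\le\|g\|_\infty\le e^{\kappa L+o(L)}$. Let $\nu$ be the sum of a unit mass at $0$ and the measure $h(u)1_{\{u>0\}}du$. For $\Im t>0$, Cauchy's formula gives
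\[
\int e^{itu}\,\nu(du)=1+\frac1{2\pi i}\int\frac{J(x)}{x-t}\,dx=\Psi(t/t_0).
\]
Hence, for $y>0$, and for $y=0$ by continuity,
\[
(\nu*\phi_\sigma)(w)=\frac1{2\pi}\int_{\Im t=y}\Psi(t/t_0)\,e^{-\sigma^2t^2/2-itw}\,dt .
\]
On $S_\alpha$ we have $v\le\min(0,\psi)$. For $t=x+iy\in S_\alpha$, the integrand is therefore bounded by
\[
e^{\kappa L+o(L)}\min\{e^{-\sigma^2x^2/2},e^{-L}\}\,e^{\sigma^2y^2+yw}.
\]
Put $w_-=\max(-w,0)$. Choosing $y=0$ if $\alpha=1$ and $y=w_-/(2\sigma^2)$ if $\alpha=0$, we get
\begin{equation}\label{erase}
|(\nu*\phi_\sigma)(w)|\le e^{(\kappa-1)L+o(L)}\exp\{-(1-\alpha)w_-^2/(4\sigma^2)\},\qquad w\in\R .
\end{equation}

\emph{Step 2: moving the frontier.} Let $\Delta=e^{-(\kappa+\eta')L}$. Since $\Delta\|h\|_\infty\to0$, the Volterra equation
\[
k(u)+\int_0^uh(u-u')k(u')\,du'=1,\qquad0\le u\le\Delta,
\]
has a solution with $|k|\le2$. Extend $k$ by zero. Then $k*\nu=1$ on $[0,\Delta]$ and $k*\nu=k*h$ on $(\Delta,\infty)$. Moreover, $\|k*h\|_\infty\le\|k*g\|_\infty\to0$. The function
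\[
f^*(u)=e^{-u}\{1-(k*\nu)(u)\}1_{\{u>0\}}
\]
is thus nonnegative, vanishes on $[0,\Delta]$, and has mass $m=1+o(1)$. On $(\Delta,\infty)$, it agrees with $e^{-u}\{1-(k*h)(u)\}$. By completing the square, the latter function is the convolution of $\phi_s$ with the positive function
\[
\mu\mapsto e^{-\mu-s^2/2}\{1-(k*g)(\mu+s^2)\}.
\]
Hence the density $f_2(u)=f^*(u+\Delta)/m$ has the form required in {\bf A3}. Its extension to $\R$ equals $(1+o(1))e^{-u}$ uniformly, so $f_2\in\F_s$ for large $L$. With $f_1(u)=e^{-u}$, put
\[
\theta_1=(0,0,\bs,f_1),\qquad\theta_2=(-\Delta,0,\bs,f_2).
\]

\emph{Step 3: the two models are close.} Write $p_j=p_{\theta_j}$, so that $mp_2=f^**\phi_\sigma$. Completing the square again gives
\begin{equation}\label{diff}
p_1(w+\sigma^2)=e^{-w-\sigma^2/2}\,\Phi(w/\sigma),\qquad(p_1-mp_2)(w+\sigma^2)=e^{-w-\sigma^2/2}\,(k*\nu*\phi_\sigma)(w).
\end{equation}
By (\ref{erase}),
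\begin{equation}\label{erase2}
|(k*\nu*\phi_\sigma)(w)|\le e^{-(1+\eta')L+o(L)}\exp\{-(1-\alpha)w_-^2/(4\sigma^2)\}.
\end{equation}
For $w\ge-3\sigma\sqrt L$, we use (\ref{erase2}) and $1/\Phi(w/\sigma)\lesssim(1+w_-)e^{w_-^2/(2\sigma^2)}$. The remaining region has $p_1$-mass $o(e^{-2L})$. There we use $|p_1-mp_2|\le p_1$, which follows from $|k*\nu|\le1$. We obtain
\[
\int|p_1-mp_2|=o(e^{-L})\quad(\alpha=0,1),\qquad\int\frac{(p_1-mp_2)^2}{p_1}=o(e^{-2L})\quad(\alpha=0).
\]
The first bound implies $|1-m|=o(e^{-L})$, so both hold with $p_2$ in place of $mp_2$.

By (\ref{diff}) and (\ref{erase2}), we also have $p_2/p_1=1+o(e^{-L})$ at every fixed point. Since $e^{-L}=o(\Delta)$, formula (\ref{TE}) gives $\log(TE_{\theta_2}/TE_{\theta_1})=(1+o(1))\Delta$. Thus, for either choice of $T$, there is $c>0$ such that $|T(\theta_1)-T(\theta_2)|\ge c\Delta$.

\emph{Step 4: testing.} For (a), let $e^{-2L}=1/n$. The $\chi^2$-divergence of $F_{\theta_2}$ from $F_{\theta_1}$ is then $o(1/n)$, so the total variation distance between the laws of the two samples tends to zero.

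For (b), let $e^{-L}=\epsilon$. The total variation distance $d$ between $F_{\theta_1}$ and $F_{\theta_2}$ is then $o(\epsilon)$. As in Chen et al. (2018), put $\lambda=(1-\epsilon)/\epsilon$ and
\[
Q_1=\lambda(F_{\theta_2}-F_{\theta_1})_++(1-\lambda d)F_{\theta_1},\qquad Q_2=\lambda(F_{\theta_1}-F_{\theta_2})_++(1-\lambda d)F_{\theta_1}.
\]
These are probability measures, and the two distributions (\ref{huber}) coincide.

Hence, under one of the two models, any estimator errs by at least $c\Delta/2$ with probability at least $1/2-o(1)$ in (a), and at least $1/2$ in (b). Since $\eta'<\eta$, the theorem follows. \hfill$\Box$\\

It remains to show that the estimators fit the density well. The next lemma combines the entropy method for normal mixtures (Ghosal and van der Vaart, 2001) with the robustness of minimum distance estimation (Donoho and Liu, 1988).

\begin{lm}\label{L4}
Suppose that {\bf A1} holds, and that either $\alpha=0$ and $\epsilon=0$, or $\alpha=1$ and $\epsilon\to0$. Then $P(\rho_\alpha(\hat\theta_{\alpha,n},\theta)>\delta_n)\to0$ uniformly in $\theta\in\Theta_s$ and $Q$.
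\end{lm}
\begin{proof}
Let $\xi=\beta_1'-\beta_1$ and
\[
e_\alpha^2(\theta',\theta)=\E\big\|p_{\theta'}^{(1+\alpha)/2}(\cdot+\xi^TX)-p_\theta^{(1+\alpha)/2}\big\|_2^2 .
\]
Thus $e_0$ is the Hellinger distance between $F_{\theta'}$ and $F_\theta$, and $e_1^2=\int\{H_1(\cdot\,;\theta')-H_1(\cdot\,;\theta)\}\,dF_\theta$. Since the densities are bounded, $e_1\lesssim e_0$. For an independent copy $X'$ of $X$, the triangle inequality gives
\[
\E\|p_{\theta'}(\cdot+\xi^T(X-X'))-p_{\theta'}\|_2^2\le4e_1^2 .
\]
Because $|\chi_{\theta'}|\ge1/2$ on a fixed neighborhood of zero, Plancherel's identity gives $\|p_{\theta'}(\cdot+c)-p_{\theta'}\|_2\gtrsim|c|$ for bounded $c$. Hence $\|\xi\|\lesssim e_1$ by {\bf A1}. A shift by $c$ moves $\phi_{\sigma'}$, and therefore $p_{\theta'}$, by $O(|c|)$ in the $L_2$, Hellinger and uniform distances. Together with (\ref{sup}), this yields
\begin{equation}\label{norms}
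\rho_\alpha\lesssim e_\alpha,\qquad\|f_{\theta'}-f_\theta\|_\infty\lesssim e_1\log^{1/4}(1/\delta)+\delta,
\end{equation}
where the uniform norm is over $\X\times\R$.

We next bound the entropy at a small radius $r$. Let $R=C\log(1/r)$ with $C$ large. Outside $[-R,R]$, we have $p_\theta\le r$. Inside, $p_\theta$ is within $r$ of its $2R$-periodization, whose Fourier coefficients are $\chi_\theta(\pi j/R)/(2R)$. Those with $|j|>CR\log^{1/2}(1/r)$ contribute at most $r$ in total. Discretizing the other coefficients and $\beta_1$, we obtain a uniform $r$-net of $\{f_\theta:\theta\in\Theta_s\}$ with log-cardinality $O(\log^{5/2}(1/r))$. The envelope $Ce^{-|y|/M}$ turns this net into brackets of $L_1$-length $O(r\log(1/r))$. So the Hellinger bracketing entropy satisfies $\mathcal H(r)\lesssim\log^{5/2}(1/r)$. Put $\lambda_n=n^{-1/2}\log^2n$.

Let $\alpha=0$. Theorem 1 of Wong and Shen (1995) provides absolute constants $c_1,\dots,c_4>0$ such that, whenever $\int_{\lambda^2/2^8}^{\sqrt2\lambda}\mathcal H^{1/2}(r/c_3)\,dr\le c_4\sqrt n\lambda^2$,
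\[
P\Big(\sup_{e_0(\theta',\theta)\ge\lambda}\ \prod_{i=1}^n\frac{f_{\theta'}(Y_i|X_i)}{f_\theta(Y_i|X_i)}\ge e^{-c_1n\lambda^2}\Big)\le4e^{-c_2n\lambda^2}.
\]
The condition holds for $\lambda=\lambda_n$ and large $n$. The likelihood ratio at $\hat\theta_{0,n}$ is at least $e^{-1}$. Thus $\rho_0(\hat\theta_{0,n},\theta)\lesssim\lambda_n=o(\delta_n)$ with probability tending to one.

Let $\alpha=1$, and let $F_n$ be the empirical distribution. Apply Hoeffding's inequality and a union bound over a $1/n$-net. The contamination changes the mean of a bounded function by at most $2\epsilon$ times its uniform norm. Hence, with probability tending to one,
\[
\Big|\int(f_{\theta'}-f_\theta)\,d(F_n-F_\theta)\Big|\lesssim(\lambda_n+\epsilon)\|f_{\theta'}-f_\theta\|_\infty+\frac1n\qquad\text{for all }\theta'\in\Theta_s .
\]
At $\theta'=\hat\theta_{1,n}$, the definition of the estimator shows that $e_1^2$ is at most twice the left side plus $1/n$. Using (\ref{norms}) with $\delta=\lambda_n+\epsilon$, we get $e_1^2\lesssim e_1\delta\log^{1/4}(1/\delta)+\delta^2$. Therefore, $\rho_1\lesssim\delta\log^{1/4}(1/\delta)=o(\delta_n)$.
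\end{proof}

\noindent{\bf Proof of Theorems \ref{T1} and \ref{T3}}\\
Since $\delta_n=(n^{-1/2}+\epsilon)^{1-o(1)}$, Theorem \ref{T1} follows from Lemma \ref{L4} and Proposition \ref{P2}.

For Theorem \ref{T3}, let $\theta\in\Theta_s(\bs)\subset\Theta_{s_0}$ and apply Lemma \ref{L4} with $s_0$. On the event $\rho_\alpha(\hat\theta_{\alpha,n},\theta)\le\delta_n$, every grid point $s'\le s$ is admissible, because $\theta\in\Theta_{s'}$. Hence $\hat s\ge s-1/n$ for large $n$. It follows that $\tilde\theta_{\alpha,n}\in\Theta_{s-2\delta_n}$ and $\rho_\alpha(\tilde\theta_{\alpha,n},\theta)\le2\delta_n$, and Proposition \ref{P2} applies. \hfill$\Box$

\vspace{1cm}
\noindent{\bf References}
\begin{description}
\item Acerenza, S. and Rosas, F. (2026). Stochastic frontier meets breakdown frontier. arXiv:2604.26088.
\item Aigner, D., Lovell, C. A. K. and Schmidt, P. (1977). Formulation and estimation of stochastic frontier production function models. {\it Journal of Econometrics}, {\bf 6}, 21-37.
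\item Baiocchi, C. (1972). Su un problema di frontiera libera connesso a questioni di idraulica. {\it Annali di Matematica Pura ed Applicata}, {\bf 92}, 107-127.
\item Barles, G. and Perthame, B. (1987). Discontinuous solutions of deterministic optimal stopping time problems. {\it Mod\'elisation Math\'ematique et Analyse Num\'erique}, {\bf 21}, 557-579.
\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. {\it Biometrika}, {\bf 85}, 549-559.
\item Batenkov, D., Demanet, L. and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. {\it Inverse Problems}, {\bf 35}, 015011.
\item Battese, G. E. and Coelli, T. J. (1988). Prediction of firm-level technical efficiencies with a generalized frontier production function and panel data. {\it Journal of Econometrics}, {\bf 38}, 387-399.
\item Battese, G. E. and Coelli, T. J. (1995). A model for technical inefficiency effects in a stochastic frontier production function for panel data. {\it Empirical Economics}, {\bf 20}, 325-332.
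\item Brunel, V.-E., Klusowski, J. M. and Yang, D. (2021). Estimation of convex supports from noisy measurements. {\it Bernoulli}, {\bf 27}, 772-793.
\item Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. {\it Annals of Statistics}, {\bf 46}, 1932-1960.
\item Donoho, D. L. and Liu, R. C. (1988). The ``automatic'' robustness of minimum distance functionals. {\it Annals of Statistics}, {\bf 16}, 552-586.
\item Florens, J.-P., Simar, L. and Van Keilegom, I. (2020). Estimation of the boundary of a variable observed with symmetric error. {\it Journal of the American Statistical Association}, {\bf 115}, 425-441.
\item Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. {\it Annals of Statistics}, {\bf 29}, 1233-1263.
\item Goldenshluger, A., Juditsky, A., Tsybakov, A. and Zeevi, A. (2008). Change-point estimation from indirect observations. 1. Minimax complexity. {\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, {\bf 44}, 787-818.
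\item Goldenshluger, A. and Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. {\it Statistics and Probability Letters}, {\bf 68}, 39-49.
\item Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. {\it Annals of Statistics}, {\bf 34}, 350-372.
\item Grabovsky, Y. and Hovsepyan, N. (2021). Optimal error estimates for analytic continuation in the upper half-plane. {\it Communications on Pure and Applied Mathematics}, {\bf 74}, 140-171.
\item Hall, P. and Simar, L. (2002). Estimating a changepoint, boundary, or frontier in the presence of observation error. {\it Journal of the American Statistical Association}, {\bf 97}, 523-534.
\item Jung, J. and Gao, C. (2026). Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202.
\item Kneip, A., Simar, L. and Van Keilegom, I. (2015). Frontier estimation in the presence of measurement error with unknown variance. {\it Journal of Econometrics}, {\bf 184}, 379-393.
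\item Meeusen, W. and van den Broeck, J. (1977). Efficiency estimation from Cobb--Douglas production functions with composed error. {\it International Economic Review}, {\bf 18}, 435-444.
\item Ohsawa, T. and Takegoshi, K. (1987). On the extension of $L^2$ holomorphic functions. {\it Mathematische Zeitschrift}, {\bf 195}, 197-204.
\item Pommerenke, Ch. (1992). {\it Boundary Behaviour of Conformal Maps}. Springer.
\item Ransford, T. (1995). {\it Potential Theory in the Complex Plane}. Cambridge University Press.
\item Song, J., Oh, D. and Kang, J. (2015). Robust estimation in stochastic frontier models. arXiv:1507.07902.
\item Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. {\it Annals of Statistics}, {\bf 23}, 339-362.
\item Zheng, P., Worku, N., Bannick, M., Dielemann, J., Weaver, M., Murray, C. and Aravkin, A. (2024). Robust nonparametric stochastic frontier analysis. arXiv:2404.04301.
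\end{description}
\end{document}
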